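\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{A Short Proof of the Capacity Formula for Secret Sharing from Correlated Gaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rana, Chou, and Kwon determined the largest rate at which a dealer can share a secret when the dealer and the participants observe a memoryless, non-singular Gaussian source, the dealer's observation is scalar, and public communication is one-way and rate-limited. We give a short, self-contained proof of their theorem, for arbitrary access structures and under strong secrecy. The converse follows from one differential inequality for the conditional entropy of the message and the secret. For achievability, the dealer rounds its observations to the nearest point of a Poisson process and reads the message and the secret from a random label on that point. Reliability reduces to counting points in a ball, and secrecy to the convolution formula for Gaussian densities. Once the labelled points are fixed, the strategy is deterministic, with exponentially small error probability and leakage.
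\end{abstract}

\section{Introduction}
A secret-sharing scheme \cite{shamir,blakley} lets designated coalitions of participants recover a secret and keeps all other coalitions ignorant of it. Rana, Chou, and Kwon \cite{rck} studied a model in which the dealer has no private channels. Instead, all parties observe correlated Gaussian variables, and the dealer broadcasts one message of limited rate. The main theorem of \cite{rck} gives the optimal secret rate in closed form.

The converse in \cite{rck} combines a minimax argument with the vector Gaussian key-agreement theorem of Watanabe and Oohama \cite{wo2}. That theorem rests in turn on a single-letter bound with two auxiliary variables \cite{cn}, an enhancement argument, and the entropy power inequality. The achievability proof in \cite{rck} builds a Wyner--Ziv code \cite{wz} for discrete sources, repeats it over many blocks, reconciles a second time, applies an extractor, and passes to Gaussian sources through a quantization limit.

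Since the dealer's variable is scalar, one can also order the coalitions by degradation and reduce the problem to scalar Gaussian key agreement, which was solved in \cite{wo1} (see also~\cite{cb}). This moves the work into that theorem, for which several coding techniques are available. Liu, Cuff, and Verd\'u \cite{lcv} use a stochastic likelihood encoder, compare the resulting distribution with an idealized one by soft covering, and convert total variation into entropy. Hentil\"a, Shkel, and Koivunen \cite{hsk} obtain one-shot key-generation bounds from the Poisson matching lemma \cite{la}. The construction closest to ours is that of Luzzi, Ling, and Bloch \cite{llb}, which uses three nested lattices with suitable goodness properties, a dither, and randomized rounding.

In this paper, we prove the theorem of \cite{rck} directly, without invoking any coding theorem or the entropy power inequality. The proof has the following features. (i)~A coalition enters only through one number, the conditional variance of the dealer's variable. (ii)~The converse differentiates an $n$-letter entropy with respect to this number. It needs no auxiliary variable, single-letterization, or optimization. (iii)~The code is a single randomly labelled point set in $\mathbb{R}^n$, with nearest-neighbor encoding and decoding. It needs no discrete version of the source, no repetition over blocks, and no seed. (iv)~Leakage and non-uniformity are bounded together, directly in entropy. The one-line estimate \eqref{eq:key} takes the place of the min-entropy, soft-covering, and lattice flatness arguments of \cite{rck,lcv,llb}.

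Several ingredients are borrowed. The use of degradation follows \cite{wo1}. Lemma~\ref{lem:mono} is a form of the conditional entropy power inequality with one Gaussian summand, and we prove it by the heat-flow method of de Bruijn and Stam \cite{stam}; Guo, Wu, Shamai, and Verd\'u \cite{gwsv} derive other Gaussian converses from the same link between entropy and estimation error. Random quantizers go back to Zador \cite{zador}, and stationary Poisson codebooks were studied by Anantharam and Baccelli \cite{ab}. Stationarity plays for us the role of the dither in \cite{ziv}. The labels perform Wyner--Ziv binning, and the use of Jensen's inequality in \eqref{eq:hash} is the privacy amplification argument of \cite{bbcm,hayashi}. Our contribution is the resulting short proof, in particular the labelled Poisson scheme and its secrecy analysis.

Sections~\ref{sec:not} and~\ref{sec:ps} fix the notation and the model, and Section~\ref{sec:main} states the theorem. Sections~\ref{sec:conv} and~\ref{sec:ach} contain the converse and the achievability proof. Section~\ref{sec:end} concludes.

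\section{Notation}\label{sec:not}
Information is measured in nats. The statements in bits of \cite{rck} are obtained by replacing $\ln$ with $\log_2$ and $e$ with $2$ in Sections~\ref{sec:ps} and~\ref{sec:main}. Let $[x]^+\triangleq\max(x,0)$, and let
\[
\phi_v(x)\triangleq(2\pi v)^{-n/2}e^{-\|x\|^2/(2v)},\qquad x\in\mathbb{R}^n,
\]
be the density of $\mathcal{N}(0,vI_n)$. Recall that $\phi_u*\phi_v=\phi_{u+v}$ and $\partial_v\phi_v=\frac12\Delta\phi_v$, where $\Delta$ is the Laplacian. Recall also the maximum-entropy bound for a random vector $N$ in $\mathbb{R}^n$~\cite{ct},
\begin{equation}\label{eq:maxent}
h(N)\le\tfrac n2\ln\big(2\pi e\,\E\|N\|^2/n\big).
\end{equation}

A sequence is \emph{exponentially small} if it is $O(e^{-\alpha n})$ for some $\alpha>0$. For random variables $\xi_n$ and a constant $\xi$, we write $\xi_n\rightsquigarrow\xi$ if $\Prob[|\xi_n-\xi|>\epsilon]$ is exponentially small for every $\epsilon>0$. By the union bound, this convergence is preserved by continuous functions of finitely many sequences. By the Chernoff bound, $\|N\|^2/n\rightsquigarrow v$ if $N\sim\mathcal{N}(0,vI_n)$.

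\section{Problem Statement}\label{sec:ps}
The model is that of \cite{rck}. Let $\cL\triangleq\{1,\dots,L\}$ index the participants. The real random variables $X,Y_1,\dots,Y_L$ are jointly Gaussian with a non-singular covariance matrix. We center them without loss of generality, and write $\sigma_X^2$ for the variance of $X$. From $n$ independent copies of this source, the dealer sees $X^n$, and a coalition $\cT\subseteq\cL$ sees $Y^n_\cT\triangleq(Y_l^n)_{l\in\cT}$. The authorized coalitions form a family $\mathbb{A}$ that is closed under taking supersets, and the remaining ones form $\mathbb{U}\triangleq2^{\cL}\setminus\mathbb{A}$. As is implicit in \cite{rck}, both families are nonempty.

\begin{definition}
In a strategy of length $n$ with rates $R_p,R_s\ge0$, the dealer produces from $X^n$ a secret $S\in\cS\triangleq\{1,\dots,\lceil e^{nR_s}\rceil\}$ and a discrete public message $M$ with $H(M)\le nR_p$. Each $\cA\in\mathbb{A}$ forms an estimate $\widehat S(\cA)$ from $(M,Y^n_\cA)$.
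\end{definition}

\begin{definition}
The pair $(R_p,R_s)$ is achievable if some sequence of strategies with these rates satisfies, as $n\to\infty$,
\begin{align}
\max_{\cA\in\mathbb{A}}\Prob[\widehat S(\cA)\ne S]&\to0,\label{eq:rel}\\
\max_{\cU\in\mathbb{U}}I(S;M,Y^n_\cU)&\to0,\label{eq:sec}\\
\ln|\cS|-H(S)&\to0.\label{eq:uni}
\end{align}
The secret capacity $C_s(\mathbb{A},R_p)$ is the supremum of such $R_s$.
\end{definition}

Let $\Sigma_\cT$ be the conditional covariance matrix of $Y_\cT$ given $X$, and let $H_\cT\triangleq\Sigma_\cT^{-1/2}\E[Y_\cT X]/\sigma_X^2$. Then $\Sigma_\cT^{-1/2}Y_\cT$ is $H_\cT X$ plus independent standard Gaussian noise. Given that this vector equals $y$, the density of $X$ is proportional to $\exp(-x^2/(2\sigma_X^2)-\|y-H_\cT x\|^2/2)$, and so is Gaussian with variance
\begin{equation}\label{eq:v}
v_\cT\triangleq\frac{\sigma_X^2}{1+\sigma_X^2H_\cT^TH_\cT}\in(0,\sigma_X^2].
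\end{equation}
For the empty coalition we set $H_\emptyset^TH_\emptyset\triangleq0$. Hence, with $\widehat X_\cT\triangleq\E[X^n|Y^n_\cT]$,
\begin{equation}\label{eq:dec}
X^n=\widehat X_\cT+N_\cT,\qquad N_\cT\sim\mathcal{N}(0,v_\cT I_n),
\end{equation}
where $N_\cT$ is independent of $Y_\cT^n$, and $\widehat X_\cT$ has distribution $\mathcal{N}(0,(\sigma_X^2-v_\cT)I_n)$.

\section{Main Result}\label{sec:main}
Let $\cA^\star$ minimize $H_\cA^TH_\cA$ over $\mathbb{A}$, and let $\cU^\star$ maximize $H_\cU^TH_\cU$ over $\mathbb{U}$. Define
\[
a\triangleq v_{\cA^\star}=\max_{\cA\in\mathbb{A}}v_\cA,\qquad
b\triangleq v_{\cU^\star}=\min_{\cU\in\mathbb{U}}v_\cU,
\]
and, for $r\ge0$,
\[
f(r)\triangleq\frac12\ln\Big(e^{-2r}+\frac ba\,(1-e^{-2r})\Big).
\]

\begin{theorem}[{\cite[Theorem 1]{rck}}]\label{thm}
In the model of Section~\ref{sec:ps}, for every access structure $\mathbb{A}$ and every $R_p\ge0$,
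\[
C_s(\mathbb{A},R_p)=[f(R_p)]^+.
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:conv} gives the upper bound, and Section~\ref{sec:ach} gives the lower bound.
\end{proof}

By \eqref{eq:v}, $f(R_p)$ equals
\[
\frac12\ln\frac{\sigma_X^2H_{\cU^\star}^TH_{\cU^\star}e^{-2R_p}+\sigma_X^2H_{\cA^\star}^TH_{\cA^\star}(1-e^{-2R_p})+1}{\sigma_X^2H_{\cU^\star}^TH_{\cU^\star}+1},
\]
which is the expression in \cite{rck}. Our converse allows the dealer to use private randomness. Our strategies use none, and for every $R_s<C_s(\mathbb{A},R_p)$ they make the quantities in \eqref{eq:rel}--\eqref{eq:uni} exponentially small.

\section{Converse Proof of Theorem \ref{thm}}\label{sec:conv}
We place all coalitions in a family of observers indexed by their conditional variance $v$, and bound how fast the uncertainty about $(M,S)$ can grow with $v$.

Fix a strategy. Let $B$ be a standard Brownian motion in $\mathbb{R}^n$, realize $X^n$ as $B_{\sigma_X^2}$, and produce $(M,S)$ from $X^n$ as the dealer does. For $0<v\le\sigma_X^2$, set $Z_v\triangleq B_{\sigma_X^2-v}$. Then $X^n-Z_v\sim\mathcal{N}(0,vI_n)$ is independent of $Z_v$, and
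\begin{equation}\label{eq:markov}
(M,S)-Z_u-Z_v\ \text{ is a Markov chain for }u\le v.
\end{equation}
Let $W$ be either $M$ or $(M,S)$, so that $H(W)<\infty$. For each value $w$ of positive probability, define
\[
p_w(z,v)\triangleq\int\Prob[W=w|X^n=x]\,\phi_v(x-z)\,dx.
\]
Then $\Prob[W=w|Z_v]=p_w(Z_v,v)$, while \eqref{eq:dec} gives $\Prob[W=w|Y_\cT^n]=p_w(\widehat X_\cT,v_\cT)$. Since $\widehat X_\cT$ and $Z_{v_\cT}$ have the same distribution, $H(W|Y^n_\cT)=H(W|Z_{v_\cT})$. Subtracting this identity for the two choices of $W$ yields
\begin{equation}\label{eq:same}
H(S|M,Y_\cT^n)=H(S|M,Z_{v_\cT}).
\end{equation}
From now on, $W=(M,S)$ and $F(v)\triangleq H(W|Z_v)/n$.

\begin{lemma}\label{lem:mono}
The function $v\mapsto(e^{2F(v)}-1)/v$ is non-increasing on $(0,\sigma_X^2]$.
\end{lemma}
\begin{proof}
With $\eta(p)\triangleq-p\ln p$, we have $nF(v)=\sum_w\int\phi_{\sigma_X^2-v}\,\eta(p_w)\,dz$ for $v<\sigma_X^2$. The heat equations for $\phi$ and $p_w$, and integration by parts, give
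\begin{align}
&\frac{d}{dv}\int\phi_{\sigma_X^2-v}\,\eta(p_w)\,dz\nonumber\\
&\quad=\frac12\int\phi_{\sigma_X^2-v}\,\big(\eta'(p_w)\Delta p_w-\Delta[\eta(p_w)]\big)\,dz\nonumber\\
&\quad=\frac12\int\phi_{\sigma_X^2-v}\,\frac{\|\nabla p_w\|^2}{p_w}\,dz.\label{eq:heat}
\end{align}
Let $N\triangleq X^n-Z_v$ and $\mu\triangleq\E[N|W,Z_v]$. Since $\nabla_z\phi_v(x-z)=\frac{x-z}{v}\phi_v(x-z)$, Bayes' rule shows that $\mu=v\nabla p_W(Z_v,v)/p_W(Z_v,v)$. Summing \eqref{eq:heat} over $w$, we find that $F$ is locally absolutely continuous and that, for almost every $v$,
\begin{equation}\label{eq:deriv}
nF'(v)=\frac{\E\|\mu\|^2}{2v^2}.
\end{equation}
The Appendix checks the routine interchanges of limits used here. On the other hand,
\begin{align*}
nF(v)&\ge I(W;N|Z_v)\stackrel{(a)}{\ge}h(N)-h(N-\mu)\\
&\stackrel{(b)}{\ge}-\frac n2\ln\Big(1-\frac{\E\|\mu\|^2}{nv}\Big),
\end{align*}
where $(a)$ holds because $N$ is independent of $Z_v$ and $\mu$ is a function of $(W,Z_v)$, and $(b)$ follows from \eqref{eq:maxent} and $\E\|N-\mu\|^2=nv-\E\|\mu\|^2$. By \eqref{eq:deriv}, this says that $2vF'\le1-e^{-2F}$. Therefore, almost everywhere,
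\[
\frac{d}{dv}\,\frac{e^{2F}-1}{v}=\frac{e^{2F}}{v^2}\big(2vF'-1+e^{-2F}\big)\le0.\qedhere
\]
\end{proof}

Now let $(R_p,R_s)$ be achievable. Apply \eqref{eq:same} to $\cA^\star$ together with \eqref{eq:rel} and Fano's inequality, and to $\cU^\star$ together with \eqref{eq:sec} and \eqref{eq:uni}. This gives
\[
H(S|M,Z_a)=o(n),\qquad H(S|M,Z_b)\ge nR_s-o(n).
\]
If $a\ge b$, then $H(S|M,Z_b)\le H(S|M,Z_a)$ by \eqref{eq:markov}, so $R_s=0$. If $a<b$, then
\begin{align*}
nR_s-o(n)&\le H(S|M,Z_b)-H(S|M,Z_a)\\
&\stackrel{(a)}{\le}nF(b)-nF(a)\\
&\stackrel{(b)}{\le}nf(F(a)),
\end{align*}
where $(a)$ uses the chain rule and $H(M|Z_a)\le H(M|Z_b)$, which follows from \eqref{eq:markov}, and $(b)$ is Lemma~\ref{lem:mono} in the form $e^{2F(b)}\le1+\frac ba(e^{2F(a)}-1)$. Finally,
\[
nF(a)\le H(M)+H(S|M,Z_a)\le nR_p+o(n).
\]
As $f$ is continuous and increasing when $a<b$, we conclude that $R_s\le f(R_p)$.

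\section{Achievability Proof of Theorem \ref{thm}}\label{sec:ach}
A constant secret achieves $R_s=0$, so assume that $0<R_s<f(R_p)$. In particular, $R_p>0$. At $d=a/(e^{2R_p}-1)$, we have $\frac12\ln(1+a/d)=R_p$ and $\frac12\ln(1+b/d)=R_p+f(R_p)$. We fix a slightly larger $d$, for which
\begin{equation}\label{eq:rates}
\frac12\ln\Big(1+\frac ad\Big)<R_p,\quad R_p+R_s<\frac12\ln\Big(1+\frac bd\Big).
\end{equation}
Let $\cM\triangleq\{1,\dots,\lfloor e^{nR_p}\rfloor\}$ and $K\triangleq|\cM||\cS|$.

\subsection{Coding scheme}
\noindent\textbf{Code construction:} Let $\Pi$ be a homogeneous Poisson point process in $\mathbb{R}^n$, independent of the source, with one point on average in a ball of radius $\sqrt{nd}$. We use two of its properties: its distribution is invariant under translations, and the number of its points in a ball of radius $\sqrt{nt}$ is Poisson with mean $(t/d)^{n/2}$. Give each $c\in\Pi$ an independent label $\ell(c)=(m(c),s(c))$, uniform on $\cM\times\cS$. The code is the labelled point set. Ties below are broken lexicographically.

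\noindent\textbf{Encoding:} The dealer finds the point $V\in\Pi$ nearest to $X^n$ and sets $(M,S)\triangleq\ell(V)$. Thus $H(M)\le\ln|\cM|\le nR_p$.

\noindent\textbf{Decoding:} Among the points $c\in\Pi$ with $m(c)=M$, the coalition $\cA$ finds the one nearest to $\widehat X_\cA$ and outputs $s(c)$.

\subsection{Analysis}
Until the code is selected at the end, probabilities and expectations include the randomness of the code.

\begin{lemma}\label{lem:dist}
For every coalition $\cT$,
\[
\|V-X^n\|^2/n\rightsquigarrow d,\qquad\|V-\widehat X_\cT\|^2/n\rightsquigarrow d+v_\cT.
\]
\end{lemma}
\begin{proof}
The vector $D\triangleq V-X^n$ is the point of $\Pi-X^n$ nearest to the origin. By translation invariance, $D$ is independent of the source, and
\[
\Prob[\|D\|^2>nt]=\exp\big(-(t/d)^{n/2}\big).
\]
This is exponentially small for $t>d$, and at least $1-(t/d)^{n/2}$ for $t<d$, which proves the first claim. Next, $V-\widehat X_\cT=D+N_\cT$ by \eqref{eq:dec}. Since $N_\cT$ is independent of $D$, its component $G\triangleq\langle N_\cT,D\rangle/\|D\|$ has distribution $\mathcal{N}(0,v_\cT)$, so that $G/\sqrt n\rightsquigarrow0$. Hence
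\[
\frac{\|D+N_\cT\|^2}{n}=\frac{\|D\|^2+2\|D\|G+\|N_\cT\|^2}{n}\rightsquigarrow d+v_\cT.\qedhere
\]
\end{proof}

\subsubsection*{Analysis of reliability}
By \eqref{eq:rates}, there is a $t$ with $d+a<t<de^{2R_p}$. For $\cA\in\mathbb{A}$, consider the closed ball of radius $\sqrt{nt}$ around $\widehat X_\cA$. A decoding error requires that $V$ lie outside this ball, or that the ball contain a point $c\ne V$ of $\Pi$ with $m(c)=m(V)$. The center is independent of $\Pi$, so the ball contains $(t/d)^{n/2}$ points on average. Given $\Pi$ and the source, each $c\neq V$ satisfies $m(c)=m(V)$ with probability $1/|\cM|$. Therefore
\begin{equation}\label{eq:err}
\Prob[\widehat S(\cA)\ne S]\le\Prob\big[\|V-\widehat X_\cA\|^2>nt\big]+\frac{(t/d)^{n/2}}{|\cM|}.
\end{equation}
Both terms are exponentially small, by Lemma~\ref{lem:dist}, the inequality $v_\cA\le a$, and the choice of $t$.

\subsubsection*{Analysis of security and uniformity}
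Fix $\cU\in\mathbb{U}$ and write $v\triangleq v_\cU\ge b$. For each fixed code, define $\delta_\cU\triangleq\ln K-H(M,S|Y_\cU^n)$. Since $H(M|Y^n_\cU)\le\ln|\cM|$,
\begin{align}
\delta_\cU&\ge\ln|\cS|-H(S|M,Y^n_\cU)\nonumber\\
&=\big(\ln|\cS|-H(S)\big)+I(S;M,Y^n_\cU).\label{eq:both}
\end{align}
Thus $\delta_\cU$ controls both \eqref{eq:sec} and \eqref{eq:uni}. We show that its mean is exponentially small.

For $c\in\Pi$, let $\mathcal{V}(c)$ be the set of $x\in\mathbb{R}^n$ that the encoder rounds to $c$, and let
\[
q(c)\triangleq\Prob[V=c\,|\,\Pi,Y^n_\cU]=\int_{\mathcal{V}(c)}\phi_v(x-\widehat X_\cU)\,dx.
\]
The posterior probability, given the code and $Y_\cU^n$, of the pair $(M,S)$ that actually occurs is $Q\triangleq\sum_{c:\,\ell(c)=\ell(V)}q(c)$. With $\Pi$ and the source held fixed, the mean of $Q$ over the labels is at most $q(V)+1/K$. By Jensen's inequality,
\begin{equation}\label{eq:hash}
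\E[\delta_\cU]=\E[\ln(KQ)]\le\E\big[\ln(1+Kq(V))\big].
\end{equation}

To see that $q(V)$ is small, we compare it with the ratio
\[
\rho\triangleq\frac{\phi_d(V-X^n)}{\phi_{d+v}(V-\widehat X_\cU)}.
\]
Enlarging each cell $\mathcal{V}(c)$ to $\mathbb{R}^n$ and using $\phi_d*\phi_v=\phi_{d+v}$, we obtain
\begin{align}
&\E[q(V)\rho\,|\,\Pi,Y_\cU^n]\nonumber\\
&\quad=\sum_{c\in\Pi}q(c)\,\frac{\int_{\mathcal{V}(c)}\phi_d(c-x)\phi_v(x-\widehat X_\cU)\,dx}{\phi_{d+v}(c-\widehat X_\cU)}\le1.\label{eq:key}
\end{align}
Moreover, by Lemma~\ref{lem:dist},
\begin{align*}
\frac{\ln\rho}{n}&=\frac12\ln\Big(1+\frac vd\Big)-\frac{\|V-X^n\|^2}{2nd}+\frac{\|V-\widehat X_\cU\|^2}{2n(d+v)}\\
&\rightsquigarrow\frac12\ln\Big(1+\frac vd\Big).
\end{align*}
By \eqref{eq:rates}, this limit exceeds $R_p+R_s=\lim_n\frac1n\ln K$. Hence, for some $\epsilon>0$, the event $\{\rho<Ke^{n\epsilon}\}$ has exponentially small probability. On this event we use $q(V)\le1$. Outside it we use $\ln(1+Kq(V))\le Kq(V)\le e^{-n\epsilon}q(V)\rho$. Then \eqref{eq:hash} and \eqref{eq:key} give
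\begin{equation}\label{eq:leak}
\E[\delta_\cU]\le\Prob[\rho<Ke^{n\epsilon}]\ln(1+K)+e^{-n\epsilon},
\end{equation}
which is exponentially small because $\ln(1+K)=O(n)$.

\subsubsection*{Selection of a code}
The number of coalitions does not depend on $n$. By \eqref{eq:err} and \eqref{eq:leak}, the sum of nonnegative terms
\[
\sum_{\cA\in\mathbb{A}}\Prob[\widehat S(\cA)\ne S\,|\,\text{code}]+\sum_{\cU\in\mathbb{U}}\delta_\cU
\]
has an exponentially small mean. For each $n$, fix a code for which the sum is at most its mean. By \eqref{eq:both}, the resulting deterministic strategies satisfy \eqref{eq:rel}--\eqref{eq:uni}, with exponentially small left-hand sides. This completes the proof of Theorem~\ref{thm}.

\section{Concluding Remarks}\label{sec:end}
Both halves of the proof are governed by the curves $v\mapsto\frac12\ln(1+v/d)$. By Lemma~\ref{lem:mono}, if the uncertainty per symbol about $(M,S)$ lies on such a curve at $v=a$, then it cannot lie above that curve at $v=b$. The Poisson code matches this bound: by \eqref{eq:rates}, it pays the height of the curve at $a$ in public communication and obtains the rise from $a$ to $b$ as secret rate. Like the proof in \cite{rck}, ours establishes only that good codes exist. The codebook is an unstructured, countably infinite point set, and we make no claim about computational efficiency.

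\appendix[Justification of \eqref{eq:heat} and \eqref{eq:deriv}]
Fix $w$, let $\kappa(x)\triangleq\Prob[W=w|X^n=x]$, and let $v$ range over a compact subinterval of $(0,\sigma_X^2)$. Since $0\le\kappa\le1$, the function $p_w=\kappa*\phi_v$ is smooth with bounded derivatives, and $\partial_vp_w=\frac12\Delta p_w$. The Cauchy--Schwarz inequality, applied to $\nabla p_w=\E[\kappa(z+N)N]/v$, gives $\|\nabla p_w\|^2/p_w\le n/v$. Since $\kappa$ is not almost everywhere zero and $\|x-z\|^2\le2\|x\|^2+2\|z\|^2$, we also have $0\le-\ln p_w\le\|z\|^2/v+O(1)$. Hence $\eta(p_w)$, its derivative in $v$, and its first two derivatives in $z$ are all $O(1+\|z\|^2)$. Against a Gaussian weight, this justifies the differentiation and the integration by parts in \eqref{eq:heat}.

Each term $\E[\eta(p_w(Z_v,v))]$ of $nF(v)$ is continuous on $(0,\sigma_X^2]$ by bounded convergence, and its derivative \eqref{eq:heat} is nonnegative. We may therefore integrate \eqref{eq:heat} and sum over $w$ by monotone convergence. For $0<u<u'\le\sigma_X^2$, this gives
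\[
nF(u')-nF(u)=\int_u^{u'}\frac{\E\|\mu\|^2}{2v^2}\,dv,
\]
where all terms are finite because $nF\le H(W)<\infty$. Thus $F$ is absolutely continuous on $[u,u']$, and \eqref{eq:deriv} holds almost everywhere.

\end{document}
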